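# Variance Inflation Stabilizes the Allocation of Thompson Sampling Uniformly over Gaps and Numbers of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) supports classical Wald inference once the variance of its Gaussian indices is multiplied by a diverging factor $\sigma$. Yan and Zhong (2026) proved this for a fixed number $K$ of arms, fixed gaps and sub-Gaussian rewards, provided that $\sigma(\log T)^2=o(T)$ at horizon $T$. We prove a law for the allocation that needs none of these four restrictions. If $\sigma\to\infty$ and $T/K\to\infty$, at any speed, then the vector of pull counts is within $o(T)$ in $\ell_1$ of the solution of an explicit differential equation. This holds uniformly over all means and all noise laws with variance at most one, and neither condition can be dropped. At finite horizons the normalized error is $O(\sqrt{\log K/\sigma}+\log K\sqrt{K/T})$, and the order $\sigma^{-1/2}$ is optimal. We deduce stability and Wald validity for individual arms. For fixed $K$, they hold uniformly over bounded gaps whenever $\sigma\to\infty$. For separated gaps, the pull-count formulas of Yan and Zhong hold whenever $\sigma\to\infty$ and $\sigma K\log K=o(T)$. The main tool is that the flow of the differential equation is Lipschitz in $\ell_1$ with a universal constant, although it is not a contraction.

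## 1 Introduction

In a bandit experiment, the sample size of each arm depends on the rewards, so a studentized sample mean need not be approximately normal. Normality is restored by *stability* in the sense of Lai and Wei (1982): each pull count is asymptotically equivalent to a deterministic sequence.

Standard TS is unstable when several arms are optimal (Kalvit and Zeevi, 2021; Han, 2026). Halder, Pan and Khamaru (2025) proposed multiplying the sampling variance by a factor $\sigma$. The strongest stability result we know for this rule is the main theorem of Yan and Zhong (2026). For a fixed sub-Gaussian instance with $m$ optimal arms, if $\sigma\to\infty$ and $\sigma(\log T)^2/T\to0$, then in probability
$$
N_{a,T}\sim \frac Tm\quad\text{for optimal }a,\qquad N_{a,T}\sim\frac{2\sigma\log(T/\sigma)}{\Delta_a^2}\quad\text{for suboptimal }a. \tag{1}
$$

Because the instance is fixed, every gap in (1) is either zero or eventually obvious. The result does not cover experiments with effects that are hard to detect, or with a number of treatments that is large relative to the budget. It also does not give coverage uniformly over the unknown means. We therefore ask:

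> *Does a diverging inflation factor make the allocation of TS deterministic on all instances at once, whatever the gaps and the number of arms?*

### 1.1 Contributions

It does, provided that the average number of pulls per arm diverges. Let $p(x)$ be the vector of selection probabilities when the pull counts are $x$ and the empirical means equal the true means. Let $n(t)$ solve $\dot n=p(n)$. We prove
$$
\sigma\to\infty,\quad T/K\to\infty\qquad\Longrightarrow\qquad \sup_{\text{instances}}\ \frac1T\,\mathbb E\|N_T-n(T)\|_1\to0 .
$$

- **A uniform law for the allocation.** This convergence requires only bounded variances. It imposes no relation between $\sigma$ and $K$ and no upper bound on $\sigma$. We also prove a finite-horizon bound with a universal constant (Theorem 1).
- **Stability and inference for individual arms.** For fixed $K$, all arms are stable uniformly over bounded gaps as soon as $\sigma\to\infty$. Formula (1) extends to the range $\sigma K\log K=o(T)$. The corresponding Wald intervals are valid (Theorems 2 and 3).
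- **Lower bounds.** Neither of the two conditions can be dropped, and no deterministic centering improves the rate $\sigma^{-1/2}$ (Theorem 4).
- **A dimension-free Lipschitz bound.** The flow of $\dot x=p(x)$ expands $\ell_1$ distances by at most a universal constant, for all means, dimensions, initial states and times (Theorem 5).

### 1.2 Related Work

**Thompson sampling and stability.** Halder, Pan and Khamaru (2025) treat Gaussian bandits with at most two optimal arms and $\log\log T\ll\sigma\ll\sqrt{\log T}$. Yan and Zhong (2026) prove (1) through a negative-feedback property of a "winner map" for equal means. Our map $p$ extends theirs to unequal means, where the feedback can be positive. Han (2026) determines the pull-count asymptotics of uninflated TS on a fixed instance with finite-variance noise. He also notes that inflation amounts to lowering the noise level, a normalization that we use. Kuang and Wager (2021) and Fan and Glynn (2021) derive diffusion limits for fixed $K$ and gaps of order $T^{-1/2}$. Our equation is the zero-noise analogue of such limits.

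**Other algorithms.** Han, Khamaru and Zhang (2024) compare UCB with a noiseless continuous-time counterpart, allowing general gaps and growing $K$ under Gaussian noise. We borrow this viewpoint, and their use of a common index level reappears in our proof of Theorem 1(b). For UCB the counterpart reduces to one scalar equation, whereas ours is a coupled $K$-dimensional system. Chen and Lu (2026) and Wang, Ye and Zhong (2026) prove trade-offs between regret and allocation variability, with upper bounds for UCB variants. Theorem 4(a) is a version of their lower-bound phenomenon, and we claim no novelty for its mechanism.

### 1.3 Notations

We write $[K]=\{1,\dots,K\}$ and $x_\pm=\max\{\pm x,0\}$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\overline\Phi=1-\Phi$. The constants $C,c>0$ are universal and may change between occurrences. A subscript, as in $C_\eta$, lists the only permitted dependence.

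## 2 Preliminaries

### 2.1 Multi-armed Bandit

An *instance* has $K\ge2$ arms. The $j$th pull of arm $a$ returns $\mu_a+\xi_{a,j}$. The noises are independent, have mean zero and variance at most one, and are identically distributed within each arm. Their laws may differ between arms. Put $\Delta_a=\max_b\mu_b-\mu_a$, and let $m$ be the number of arms with $\Delta_a=0$.

After $t$ rounds, arm $a$ has pull count $N_{a,t}$, sample mean $\widehat\mu_{a,t}$ and sample standard deviation $\widehat s_{a,t}$. Write $N_t=(N_{a,t})_{a\in[K]}$. **In all limits $T\to\infty$, the whole instance, including $K$, may depend on $T$.**

### 2.2 Adaptive Inference and Stability

**Definition (stability).** A sequence of arms $a=a_T$ is *stable with centering* $N^\star_{a,T}$ if these deterministic numbers tend to infinity and $N_{a,T}/N^\star_{a,T}\to1$ in probability. We say that *all arms are stable* if this holds for every sequence of arms.

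We measure the accuracy of Wald inference by
$$
\delta_{a,T}=\sup_{z\in\mathbb R}\left|\mathbb P\left(\frac{\sqrt{N_{a,T}}\,(\widehat\mu_{a,T}-\mu_a)}{\widehat s_{a,T}}\le z\right)-\Phi(z)\right|,
$$
where the statistic is set to zero if it is undefined. Every Wald interval for $\mu_a$ has coverage within $2\delta_{a,T}$ of its nominal level.

## 3 Thompson Sampling and Its Fluid Model

### 3.1 The Algorithm and the Fluid Allocation

Fix $T\ge K$ and $\sigma=\sigma_T\ge1$. Variance-inflated TS first pulls each arm once. For $t\ge K$, it draws independent standard normals $Z_{a,t+1}$ and pulls the maximizer of
$$
\widehat\mu_{a,t}+\sqrt{\sigma/N_{a,t}}\;Z_{a,t+1}.
$$
This is the rule analyzed by Yan and Zhong, without modification.

For $x\in(0,\infty)^K$, define
$$
p_a(x)=\mathbb P\Big(a\text{ maximizes }\mu_b+\sqrt{\sigma/x_b}\,Z_b\text{ over }b\in[K]\Big).
$$
The map $p$ is smooth and takes values in the simplex. Hence $\dot x=p(x)$ generates a smooth flow $(\Psi_t)_{t\ge0}$ on $(0,\infty)^K$. The *fluid allocation* is
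$$
n(t)=\Psi_{t-K}(1,\dots,1),\qquad t\ge K.
$$
Its coordinates sum to $t$, and it does not depend on the noise laws.

### 3.2 Positive Feedback: An Illustrative Example

With two arms and $\mu_1-\mu_2=\Delta\ge0$,
$$
p_2(x)=\overline\Phi\left(\Delta\sqrt{\frac{x_1x_2}{\sigma(x_1+x_2)}}\right). \tag{2}
$$
If $\Delta$ is of order $\sqrt{\sigma/T}$, the arms receive unequal shares of the horizon, both of constant order. Neither formula in (1) describes this regime.

Moreover, $p_1$ increases with $x_1$ whenever $\Delta>0$. An accidental excess of pulls of the better arm thus produces further pulls of that arm. With many arms, this could happen at many gap scales in succession. The central difficulty is to show that these amplifications do not accumulate.

## 4 Theoretical Guarantees

**Stability of the allocation.** For an integer $L\ge1$, put
$$
\varepsilon_L=\sqrt{\frac{\log(eL)}{\sigma}}+\log(eL)\sqrt{\frac LT}.
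$$

**Theorem 1 (uniform fluid approximation).**

(a) For every instance, every $T\ge K$ and every $\sigma\ge1$,
$$\mathbb E\|N_T-n(T)\|_1\le C\,T\varepsilon_K.$$

(b) If $\sigma\to\infty$ and $T/K\to\infty$, then $\mathbb E\|N_T-n(T)\|_1=o(T)$ along every sequence of instances.

The proof is in Appendix B. Part (b) is not a consequence of part (a), since it allows $\sigma$ to be far smaller than $\log K$.

**Stability of individual arms.** An $\ell_1$ bound does not control the relative error of a rarely pulled arm. The next result includes such arms.

**Theorem 2 (armwise stability).** Suppose that $\sigma\to\infty$, $T/K\to\infty$ and $\max_a\Delta_a=O(1)$. Let $J=J_T$ be such that some $J$ arms together receive a fraction of the fluid allocation $n(T)$ that is bounded away from zero. The choice $J=K$ is always allowed.

(a) If $J$ is bounded or $J\varepsilon_K\to0$, then all arms are stable with centering $n_a(T)$.

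(b) Every sequence of arms with $T\Delta_a^2/(\sigma J\log(2J))\to\infty$ is stable with centering
$$
\frac{2\sigma}{\Delta_a^2}\log\frac{T\Delta_a^2}{\sigma}\ \sim\ n_a(T).
$$

(c) Suppose that $T\Delta_a^2/(\sigma K\log K)\to\infty$ uniformly over the suboptimal arms. Suppose also that $m$ is bounded or that the optimal arms share one noise law. Then all arms are stable, and the optimal arms have centering $T/m$.

The proof is in Appendix C.1. For fixed $K$, part (a) needs only $\sigma\to\infty$ and covers all gap regimes simultaneously.

Parts (b) and (c) contain the theorem of Yan and Zhong. Indeed, suppose that the noise law is common to all arms and that the nonzero gaps lie in a fixed compact subset of $(0,\infty)$. Then (1) holds whenever
$$
\sigma\to\infty\qquad\text{and}\qquad\sigma K\log K=o(T).
$$
For example, one may take $\sigma=\log\log\log T$ and $K=\lfloor T/(\log T)^2\rfloor$, with any number of optimal arms.

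**Consequences for inference.**

**Theorem 3 (Wald inference).** Suppose that the noise laws belong to a fixed family with uniformly integrable squares and variances bounded away from zero.

(a) Along every stable sequence of arms, $\delta_{a,T}\to0$. In particular, $\max_a\delta_{a,T}\to0$ under the conditions of Theorem 2(a) or 2(c).

(b) If $\sigma\to\infty$ and $T/K\to\infty$, then $\sum_a (n_a(T)/T)\,\delta_{a,T}\to0$.

The proof is in Appendix C.2. For fixed $K$, part (a) gives coverage that is asymptotically exact uniformly over bounded mean vectors. Part (b) says that, on any instance, the arms with inaccurate Wald intervals receive a vanishing share of the samples.

**Sharpness.**

**Theorem 4 (lower bounds).** Fix $K$, $T$ and $\sigma\ge1$. Let $v\in\mathbb R^K$ be any deterministic centering, which may depend on the instance.

(a) If $T\ge CK$, then some instance with Gaussian noise satisfies $\mathbb E\|N_T-v\|_1\ge cT/\sqrt\sigma$.

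(b) If all arms are identical and $T/K-1/2$ is an integer, then $\mathbb E\|N_T-v\|_1\ge K/2$.

The proof is in Appendix C.3. Thus neither hypothesis of Theorem 1(b) can be removed. For fixed $K$, large $T$ and $1\le\sigma\le T$, the worst-case error is exactly of order $T/\sqrt\sigma$.

## 5 Proof Overview

**Step 1. The fluid flow amplifies errors by a bounded factor.**

**Theorem 5 (dimension-free Lipschitz bound).** There is a universal constant $C_0$ such that, for all $K\ge1$, $\mu\in\mathbb R^K$, $\sigma>0$, $t\ge0$ and $x,x'\in(0,\infty)^K$,
$$
\|\Psi_t(x)-\Psi_t(x')\|_1\le C_0\|x-x'\|_1 .
$$

Expansion in $\ell_1$ comes only from negative off-diagonal entries of the Jacobian of $p$. These entries carry a factor $q$, the probability that all indices fall below the best mean. Call an arm *young* if its gap is less than two standard deviations of its index. When $Y$ arms are young, the least-pulled of them is selected at a rate that exceeds $q$ by a factor exponential in $Y$. Using its count as a clock, we bound the integrated expansion rate during that period by $CY^2e^{-cY}$, which is summable in $Y$.

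**Step 2. TS is close to an approximate solution.** We embed TS in continuous time. Each arm is held at an artificial count until its estimation error has become small. The resulting path satisfies the fluid equation up to an integrated error $O(T\varepsilon_K)$. Since Theorem 5 is deterministic, the release times can be chosen with hindsight. This avoids a union bound over arms or times and proves Theorem 1(a).

**Step 3. The dependence on $K$ is removed.** The count of a rarely pulled arm is determined by the level that its index must exceed. Either such arms use almost the whole horizon, or a bounded number of leading arms share the remaining time. In the second case, Step 2 applies to the leading arms alone.

## 6 Conclusion

Any diverging inflation factor makes the allocation of TS asymptotically deterministic, uniformly over instances with $K=o(T)$ and bounded noise variances. Two questions remain. We have not proved that *every individual* arm is stable throughout this range, since Theorem 2 needs additional conditions when $K$ grows. We also do not know whether the logarithmic factors in Theorem 1(a) are needed.

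## A Proof of Theorem 5

**Normalization.** In Appendices A, B and C.1, we shift the rewards, divide them by $\sqrt\sigma$, and sort the arms. Then
$$0=\mu_1\ge\dots\ge\mu_K,\qquad \Delta_a=-\mu_a .$$
An index at count $x$ now has variance $1/x$, and each noise has variance at most $1/\sigma$.

Fix a solution $x(t)$ of $\dot x=p(x)$, with $K\ge2$ (the case $K=1$ is trivial). Let $\theta_a\sim\mathcal N(\mu_a,1/x_a)$ be independent, with densities $f_a$ and distribution functions $F_a$. Put
$$
G_{ab}=\prod_{c\ne a,b}F_c,\qquad q=\prod_cF_c(0).
$$
Every factor of $q$ is at least $1/2$.

### Step 1. Reduction to the negative Jacobian entries

Since $p_a=\int f_a\prod_{c\ne a}F_c$, for $a\ne b$ we have
$$
H_{ab}:=\frac{\partial p_a}{\partial x_b}=\frac1{2x_b}\int(y-\mu_b)f_a(y)f_b(y)G_{ab}(y)\,dy. \tag{3}
$$
The columns of the Jacobian $H$ sum to zero. A solution of $\dot u=Hu$ therefore satisfies, almost everywhere,
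$$
\frac d{dt}\|u\|_1\le\max_b\Big(H_{bb}+\sum_{a\ne b}|H_{ab}|\Big)\|u\|_1=2\max_b\kappa_b\,\|u\|_1,\qquad \kappa_b:=\sum_{a\ne b}(H_{ab})_- .
$$
The domain is convex, so it suffices to prove
$$
\int_0^\infty\max_b\kappa_b\,dt\le C. \tag{4}
$$

### Step 2. A clock

Call arm $a$ *young* if $\Delta_a\sqrt{x_a}<2$, and *old* otherwise. Arm 1 is always young, and an old arm stays old. For each $Y\ge1$, the times with exactly $Y$ young arms thus form a possibly empty interval $I_Y$, on which the set of young arms is constant.

On $I_Y$, let $r(t)$ be the smallest count of a young arm. For almost every $t$, we have $\dot r=p_b$ for a young arm $b$ with $x_b=r$. This arm wins if its index is the only one above $3/\sqrt r$. We have $\mathbb P(\theta_b>3/\sqrt r)\ge\overline\Phi(5)$. Each other young arm $a$ satisfies
$$F_a(3/\sqrt r)\ge\Phi(3)\ge\beta F_a(0),\qquad\beta:=\Phi(3)/\Phi(2)>1.$$
Each old arm satisfies $F_a(3/\sqrt r)\ge F_a(0)$. Hence
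$$
q\le C\beta^{-Y}\dot r\quad\text{a.e. on }I_Y. \tag{5}
$$

For $d,x>0$, define
$$\Gamma(d,x)=\min\{dx^{-1/2},\ d^{-2}x^{-2}\},$$
which decreases in $x$. Every positive nondecreasing function $d(t)$ satisfies
$$
\int_{I_Y}\Gamma(d(t),r(t))\,\dot r(t)\,dt\le3. \tag{6}
$$
To see this, work on a compact subinterval. Let $r_0$ be the value of $r$ where the increasing function $d\sqrt r$ crosses 1, or at the appropriate endpoint if there is no crossing. Before that point $d\le r_0^{-1/2}$, and after it $d\ge r_0^{-1/2}$. The integral is then at most $\int_0^{r_0}(r_0r)^{-1/2}dr+\int_{r_0}^\infty r_0r^{-2}dr=3$.

### Step 3. Bounds on the negative entries

If there are old arms, let $o$ be an old arm with the smallest gap, and put $d_0=\Delta_o>0$. For old $a$, let $D_a$ have the law of $-\theta_a$ given $\theta_a\le0$, independently over $a$. Put
$$D=\min_{a\text{ old}}D_a,\qquad D'=\min\{D,d_0/2\}.$$
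Since $x_o^{-1/2}\le d_0/2$,
$$
\mathbb ED\le\mathbb ED_o\le2\,\mathbb E|\theta_o|\le3d_0. \tag{7}
$$

*The variable $D'$ is stochastically nondecreasing in $t\in I_Y$.* Indeed, for $0\le d<d_0/2$,
$$
\mathbb P(D_a>d)=\frac{\Phi(\sqrt{x_a}(\Delta_a-d))}{\Phi(\sqrt{x_a}\Delta_a)} .
$$
The derivative of its logarithm with respect to $\log\sqrt{x_a}$ is $\omega(\sqrt{x_a}(\Delta_a-d))-\omega(\sqrt{x_a}\Delta_a)$, where $\omega(z)=z\phi(z)/\Phi(z)$. This is nonnegative, because both arguments are at least 1 and $\omega$ decreases on $[1,\infty)$.

**Case 1: $a$ and $b$ are young.** Monotonicity of $G_{ab}$ gives $(\mu_b-y)G_{ab}(y)\le(\mu_b-y)G_{ab}(\mu_b)$ for every $y$. Put $\delta=\mu_b-\mu_a$ and $h=x_ax_b/(x_a+x_b)\le x_b$. Evaluating the resulting Gaussian integral in (3) gives
$$
-H_{ab}\le G_{ab}(\mu_b)\,\frac{\delta h^{3/2}\phi(\delta\sqrt h)}{2x_b^2}.
$$
Thus $(H_{ab})_-=0$ if $\delta\le0$. If $\delta>0$, use $G_{ab}(\mu_b)\le4q$ and the boundedness of $\phi(z)$ and $z^3\phi(z)$ to obtain
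$$
(H_{ab})_-\le Cq\,\Gamma(\delta,x_b)\le Cq\,\Gamma(\delta,r). \tag{8}
$$

**Case 2: $b$ is young and $a$ ranges over the old arms.** Keep only $y<\mu_b$ in (3). The function $\sum_{a\text{ old}}f_aG_{ab}$ is the density of the largest old index, multiplied by $\prod_{c\text{ young},\,c\ne b}F_c$. Bounding this product by its value at zero gives
$$
\sum_{a\text{ old}}(H_{ab})_-\le\frac q{x_b}\,\mathbb E[z_+\phi(z)],\qquad z=\sqrt{x_b}\,(D-\Delta_b).
$$
Since $b$ is young, $\sqrt{x_b}D-2\le z\le\sqrt{x_b}D$. Hence $z_+\phi(z)/x_b\le C\Gamma(D,x_b)\le C\Gamma(D,r)$. By (7),
$$\mathbb E\big[\Gamma(D,r);\,D>d_0/2\big]\le\min\{3d_0r^{-1/2},\,4d_0^{-2}r^{-2}\}\le4\Gamma(d_0,r).$$
Therefore
$$
\sum_{a\text{ old}}(H_{ab})_-\le Cq\,\big(\mathbb E\,\Gamma(D',r)+\Gamma(d_0,r)\big). \tag{9}
$$

**Case 3: $b$ is old.** The function $(\mu_b-y)f_b(y)$ is bounded by a universal constant, and $\sum_{a\ne b}f_aG_{ab}$ is the density of $\max_{a\ne b}\theta_a$. So (3) gives
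$$
\kappa_b\le \frac C{x_b}\prod_{c\ne b}F_c(-\Delta_b)\le C\Delta_b^2\prod_{c\ne b}F_c(-\Delta_b).
$$
Since $x_1\ge r$, we have $F_1(-\Delta_b)\le e^{-\Delta_b^2r/2}F_1(0)$. If $b\ne o$, Markov's inequality and (7) give $F_o(-\Delta_b)\le(3d_0/\Delta_b)F_o(0)$. If $b=o$, the factor $3d_0/\Delta_b=3$ may be inserted for free. In both cases,
$$
\kappa_b\le Cq\,d_0\Delta_be^{-\Delta_b^2r/2}\le Cq\,\Gamma(d_0,r). \tag{10}
$$
The last step uses $\Delta_b\ge d_0$ and the boundedness of $ze^{-z^2/2}$ and $z^4e^{-z^2/2}$.

### Step 4. Summation

By (8)–(10), on $I_Y$,
$$
\max_b\kappa_b\le Cq\Big(\sum_{\substack{a,b\text{ young}\\ \mu_b>\mu_a}}\Gamma(\mu_b-\mu_a,r)+\Gamma(d_0,r)+\mathbb E\,\Gamma(D',r)\Big).
$$
The last two terms are absent if no arm is old. Realize $D'$ at all times as a quantile of one uniform variable, so that it is nondecreasing pathwise. Then (5) and (6) give $\int_{I_Y}\max_b\kappa_b\,dt\le CY^2\beta^{-Y}$. Summing over $Y$ proves (4). ∎

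**Corollary 6.** If $x:[s,T]\to(0,\infty)^K$ is piecewise $C^1$ with finitely many jumps, then
$$
\|x(T)-\Psi_{T-s}(x(s))\|_1\le C_0\Big(\int_s^T\|\dot x-p(x)\|_1\,dt+\sum\|\text{jumps of }x\|_1\Big).
$$

*Proof.* Between jumps, $t\mapsto\Psi_{T-t}(x(t))$ has derivative $D\Psi_{T-t}(x)\,(\dot x-p(x))$. This is the classical Alekseev–Gröbner identity. Apply Theorem 5 to this derivative and to each jump. ∎

## B Proof of Theorem 1

### B.1 Embedding in Continuous Time

We use a standard random time change (Ethier and Kurtz, 1986, Chapter 6). Give each arm $b$ an independent unit-rate Poisson process $\Pi_b$. For $u\ge1$, define
$$
\mathsf N_b(u)=1+\Pi_b(u-1),\qquad \mathsf S_b(u)=\sum_{j\le\mathsf N_b(u)}\xi_{b,j},\qquad\rho_b(u)=\frac{\mathsf S_b(u)}{\sqrt{\mathsf N_b(u)}},
$$
$$
\theta_b(u)=\mu_b+\frac{Z_b+\rho_b(u)}{\sqrt{\mathsf N_b(u)}}.
$$
The *environments* $(\mathsf N_b,\mathsf S_b)$ are independent over $b$. The symbol $\mathbb P_Z$ denotes probability over auxiliary Gaussians only, with the environments fixed.

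Define clocks by $\tau_b(K)=1$ and
$$
\dot\tau_b(t)=\mathbb P_Z\big(\theta_b(\tau_b(t))=M_t\big),\qquad M_t=\max_c\theta_c(\tau_c(t)).
$$
Then $\sum_b\tau_b(t)=t$. By lack of memory, the next jump among the processes $\mathsf N_b(\tau_b(t))$ occurs after a unit exponential time and belongs to arm $b$ with probability $\dot\tau_b$. The jump chain is therefore TS, which we continue beyond round $T$ with the same $\sigma$.

The processes $X_b(t)=\mathsf N_b(\tau_b(t))-\tau_b(t)$ and $\mathsf S_b(\tau_b(t))$ are martingales, with
$$
\mathbb EX_b(t)^2\le\mathbb E\tau_b(t),\qquad\mathbb E\,\mathsf S_b(\tau_b(t))^2\le\mathbb E\tau_b(t)/\sigma. \tag{11}
$$
The number of rounds completed by time $T$ is $T+\sum_bX_b(T)$. Since counts are monotone,
$$
\mathbb E\|N_T-\tau(T)\|_1\le2\sum_b\mathbb E|X_b(T)|\le2\sqrt{KT}. \tag{12}
$$

We also use the *noiseless environment* $\mathsf N_b(u)=u$, $\mathsf S_b(u)=0$. In it, $\tau(t)=n(t)$.

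**Lemma 7.** There is a universal $C_1$ such that the following holds for $\Lambda\ge1$, $\eta\in(0,1]$ and $k\ge1$. With probability at least $1-C(\Lambda/\sigma+1/(\eta^2k))$,
$$
\mathsf N_b(k)\le(1+\eta)k\qquad\text{and}\qquad\int_1^ke^{\Lambda\rho_b(u)^2}du\le C_1k. \tag{13}
$$

*Proof.* The first bound follows from Chebyshev's inequality. By Lemma 11(a), outside an event of probability $C\Lambda/\sigma$, we have $e^{\Lambda\rho_b(u)^2}\le(2ek/j)^{1/4}$ whenever $\mathsf N_b(u)=j\le2k$. On these two events the integral is at most $\sum_{j\le2k}E_j(2ek/j)^{1/4}$, where $E_j$ are the exponential holding times of $\Pi_b$. This sum has mean and variance at most $Ck$. Apply Chebyshev's inequality again. ∎

Call arm $b$ *$k$-regular* if (13) holds with $\Lambda=2$ and $\eta=1$.

### B.2 Proof of Theorem 1(a)

We prove a statement about the best $L$ arms, which is also needed for part (b). Let $\Psi^L$ and $p^L$ be the flow and vector field of the bandit restricted to $[L]$, and put $\tau^L=(\tau_b)_{b\le L}$.

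**Proposition 8.** For each $L\le K$, there is a random variable $\mathcal D_L\ge0$ with $\mathbb E\mathcal D_L\le CT\varepsilon_L$ such that, simultaneously for all $s\in[K,T]$,
$$
\|\tau^L(T)-\Psi^L_{T-s}(\tau^L(s))\|_1\le C\Big(\mathcal D_L+\sum_{b>L}\big(\tau_b(T)-\tau_b(s)\big)\Big). \tag{14}
$$
In the noiseless environment, (14) holds with $\mathcal D_L=0$.

Theorem 1(a) follows from (12) and the case $L=s=K$.

*Proof.* The noiseless statement follows from Corollary 6, since $\sum_{b\le L}|p_b-p_b^L|=\sum_{b>L}p_b$.

The left side of (14) never exceeds $2T$. We may thus assume that $\varepsilon_L$ is below a small universal constant, since otherwise $\mathcal D_L=T$ works. In particular, $\sigma$ is large. There is then a universal $k_0\ge2$ such that, for $k\ge k_0$, each arm fails to be $k$-regular with probability at most
$$\pi_k:=C(1/\sigma+1/k)\le1/2.$$

**Step 1. An error envelope.** Put $\ell(u)=\log(eT/u)$ and
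$$
S_b^*=\sup_{K\le t\le T}|\mathsf S_b(\tau_b(t))|,\qquad U_b=\sup_{K\le t\le T}\tau_b(t)^{-1/4}|X_b(t)|,
$$
$$
e_b(u)=S_b^*\sqrt{\ell(u)/u}+U_b\,\ell(u)\,u^{-3/4},\qquad \mathcal I_b=\int_0^{\tau_b(T)}e_b(u)\,du.
$$
The function $e_b$ is nonincreasing on $(0,T]$, so
$$
u\,e_b(u)\le\mathcal I_b\qquad\text{for }u\le\tau_b(T). \tag{15}
$$

In this step, sums run over $b\le L$. Doob's inequality and (11) give $\mathbb E\sum_b(S_b^*)^2\le4T/\sigma$. The martingale $Y_b=\int\tau_b^{-1/4}dX_b$ satisfies $\mathbb EY_b(T)^2\le2\,\mathbb E\sqrt{\tau_b(T)}$, and integration by parts gives $U_b\le2\sup_{t\le T}|Y_b(t)|$. Hence $\mathbb E\sum_bU_b^2\le C\sqrt{LT}$.

We have $\ell(uz)\le\ell(u)\log(e/z)$ for $z\le1$. Writing $u_b=\tau_b(T)$, this gives
$$
\mathcal I_b\le C\big(S_b^*\sqrt{u_b\ell(u_b)}+U_bu_b^{1/4}\ell(u_b)\big).
$$
Use the same inequality when $u_b\le T/L$, and $\ell(u_b)\le\log(eL)$ otherwise, to obtain
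$$
\sum_bu_b\ell(u_b)\le CT\log(eL),\qquad\sum_b\sqrt{u_b}\,\ell(u_b)^2\le C\sqrt{LT}\log^2(eL).
$$
By the Cauchy–Schwarz inequality,
$$
\mathbb E\sum_{b\le L}\mathcal I_b\le CT\varepsilon_L. \tag{16}
$$

**Step 2. Release counts.** Suppose that $c\le b$ and that arm $c$ is $k$-regular. Let $Z'$ be a further independent standard normal. We claim that
$$
\int_K^T\mathbf 1\{\tau_c(t)\le k\}\ \mathbb P_Z\big(\mu_b+Z'/\sqrt{8k}>M_t\big)\,dt\le Ck. \tag{17}
$$
For $u\le k$ and $y\in\mathbb R$, put $z=\sqrt{\mathsf N_c(u)}\,(y-\mu_c)$. Since $\mu_b\le\mu_c$ and $\mathsf N_c(u)\le2k$, Lemma 10(b) gives
$$
\mathbb P_Z\big(\mu_b+Z'/\sqrt{8k}>y\big)\le e^{-2z_+^2}\le Ce^{2\rho_c(u)^2}\,\overline\Phi(z-\rho_c(u))=Ce^{2\rho_c(u)^2}\,\mathbb P_Z(\theta_c(u)>y).
$$
Take $y$ to be the largest index other than that of $c$, and average over it. The integrand in (17) is then at most $C\mathbf 1\{\tau_c\le k\}e^{2\rho_c(\tau_c)^2}\dot\tau_c$, and (13) proves the claim.

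Say that $b$ is *covered at $k$* if $b$ is $k$-regular, or if some $k$-regular arm $c<b$ has $\tau_c(T)\le k$. In either case, (17) holds with the indicator $\mathbf 1\{\tau_b(t)\le k\}$.

Let $Q_k$ be the number of arms in $[L]$ that are not covered at $k$. At most $T/k$ arms have $\tau_c(T)>k$. An uncovered arm is therefore not $k$-regular and is preceded by at most $T/k$ arms that are $k$-regular. Call the latter event $\mathcal A_b$. Independence of the environments gives, for $k\ge k_0$,
$$
\mathbb EQ_k\le\pi_k\sum_b\mathbb P(\mathcal A_b)\le2\pi_k\sum_b\mathbb P(\mathcal A_b,\ b\text{ is }k\text{-regular})\le2\pi_k(T/k+1).
$$
Also $\mathbb EQ_k\le L\pi_k$. With $k$ running over the powers of two in $[k_0,T]$, define
$$
\mathcal D_L=\sum_{b\le L}\mathcal I_b+Lk_0+\sum_kkQ_k .
$$
The last sum has expectation at most
$$
C\sum_k\Big(\frac1\sigma+\frac1k\Big)\min\{Lk,T\}\le C\Big(\frac{T\log(eL)}\sigma+L\log\frac{eT}L\Big)\le CT\varepsilon_L.
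$$
With (16), this gives $\mathbb E\mathcal D_L\le CT\varepsilon_L$.

The rest of the proof is pathwise. We may assume $\mathcal D_L<T/4$. Then the largest power of two not exceeding $T$ is larger than $k_0$ and every $2\mathcal I_b$, and all arms in $[L]$ are covered at it. Let $k_b\le T$ be the smallest power of two that is at least $\max\{2\mathcal I_b,k_0\}$ and at which $b$ is covered. Either $k_b<2\max\{2\mathcal I_b,k_0\}$, or $b$ is not covered at $k_b/2\ge k_0$. Hence
$$
\sum_{b\le L}k_b\le C\mathcal D_L. \tag{18}
$$

**Step 3. A comparison path.** Call $b\le L$ *active* at time $t$ if $\tau_b(t)\ge k_b$. Define
$$
x_b(t)=\begin{cases}\tau_b(t),&b\text{ active},\\ 8k_b,&b\text{ inactive}.\end{cases}
$$
By (18), both $\sup_t\|x(t)-\tau^L(t)\|_1$ and the total size of the jumps of $x$ are at most $C\mathcal D_L$.

Fix a time $t$, and evaluate $\mathsf N_b$, $\rho_b$ and $e_b$ at $\tau_b(t)$. For active $b$, (15) gives $e_b\le1/2$. In particular, $|\mathsf N_b/\tau_b-1|\le1/2$. Thus $\gamma_b:=\frac12\log(\tau_b/\mathsf N_b)$ satisfies $|\gamma_b|\le1$ and
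$$
\sqrt{\ell(\tau_b)}\,|\rho_b|+\ell(\tau_b)|\gamma_b|\le Ce_b. \tag{19}
$$

For $\lambda\in[0,1]$, let $P^\lambda$ be the law of the winner in $[L]$ for the independent indices
$$
\mu_b+\frac{e^{\lambda\gamma_b}(Z_b+\lambda\rho_b)}{\sqrt{x_b}}\quad(b\text{ active}),\qquad\mu_b+\frac{Z_b'}{\sqrt{x_b}}\quad(b\text{ inactive}),
$$
where the $Z_b'$ are fresh standard normals. Then $P^0=p^L(x)$. At $\lambda=1$, the active arms have their actual indices. The winner at $\lambda=1$ equals the actual winner whenever the latter is active and no fresh index exceeds $M_t$. Therefore
$$
\|P^1-\dot x\|_1\le2\sum_{b>L}\dot\tau_b+2\sum_{b\le L\text{ inactive}}\Big(\dot\tau_b+\mathbb P_Z\big(\mu_b+Z_b'/\sqrt{8k_b}>M_t\big)\Big).
$$
By (17) and (18),
$$
\int_s^T\|P^1-\dot x\|_1\,dt\le2\sum_{b>L}\big(\tau_b(T)-\tau_b(s)\big)+C\mathcal D_L. \tag{20}
$$

**Step 4. Interpolation.** If $L=1$, then $P^0=P^1$ and this step is not needed. Otherwise, the interpolated index of an active arm $b$ has distribution function $\Phi(z_b(y))$, where
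$$z_b(y)=e^{-\lambda\gamma_b}\sqrt{x_b}\,(y-\mu_b)-\lambda\rho_b,\qquad|\partial_\lambda z_b|\le|\gamma_b||z_b|+2|\rho_b|.$$
Let $\zeta_b$ be $z_b$ evaluated at the largest interpolated index other than that of $b$. Then $P_b^\lambda=\mathbb E_Z\overline\Phi(\zeta_b)$.

Differentiate the parameters of one arm $b$ at a time, as in (3). The total absolute derivative of the other winning probabilities is at most $\mathbb E_Z[(|\gamma_b||\zeta_b|+2|\rho_b|)\phi(\zeta_b)]$. The same bound holds for arm $b$, because the probabilities sum to one. Lemma 10(a) with $r=\tau_b/T$, together with (19), now gives
$$
\|\partial_\lambda P^\lambda\|_1\le C\sum_{b\text{ active}}e_b\Big(P_b^\lambda+\frac{\tau_b}T\Big)\le C\|P^\lambda-\dot x\|_1+C\sum_{b\text{ active}}e_b\Big(\dot\tau_b+\frac{\tau_b}T\Big).
$$
The second inequality uses $e_b\le1/2$. Grönwall's inequality, run from $\lambda=1$ to $\lambda=0$, yields
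$$
\|p^L(x)-\dot x\|_1\le C\|P^1-\dot x\|_1+C\sum_{b\text{ active}}e_b\Big(\dot\tau_b+\frac{\tau_b}T\Big).
$$
By the definition of $\mathcal I_b$ and by (15), the last sum has time integral at most $2\sum_{b\le L}\mathcal I_b$. Combining this with (20) and applying Corollary 6 to $x$ proves (14). ∎

### B.3 Rarely Pulled Arms

For $d\ge\sqrt{e/T}$, put
$$
\nu(d)=\frac{2\log(Td^2)}{d^2}.
$$
The function $\nu$ decreases, while $d^2\nu(d)$ increases. For a level $y$, define
$$
V(y,t)=\int_K^t\mathbb P_Z(M_{t'}\le y)\,dt',\qquad B_b(y)=\int_K^{2T}\mathbb P_Z\big(\theta_b(\tau_b(t))=M_t>y\big)\,dt.
$$
Splitting wins according to whether $M_t\le y$ gives, for every set $\mathcal J$ of arms and every $t\le2T$,
$$
\sum_{b\in\mathcal J}\tau_b(t)\le|\mathcal J|+V(y,t)+\sum_{b\in\mathcal J}B_b(y). \tag{21}
$$

**Lemma 9.** For each $\eta\in(0,1/16]$, there are constants $A_\eta\ge1/\eta$ and $C_\eta$ such that the following hold for $\sigma\ge A_\eta$, in both the random and the noiseless environment. Let $t_y=\inf\{t:V(y,t)\ge\eta T\}$. If $d=y-\mu_b\ge\sqrt{A_\eta/T}$, then

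(a) $\mathbb E\,(B_b(y)-\nu(d))_+\le\eta\nu(d)+C_\eta$;

(b) $\mathbb E\,[(\nu(d)-\tau_b(t_y))_+;\ t_y<\infty]\le\eta\nu(d)+C_\eta$.

Moreover, for $w>0$ and $k\ge\max\{1,w^{-2}\}$,

(c) $\mathbb P(V(-w,\infty)>Ck)\le C(1/\sigma+1/k)$.

*Proof.* We treat the random environment. In the noiseless environment the same calculations apply, with no exceptional events and with the last-exit variables below equal to zero.

Write $\overline F_b(u,y)=\mathbb P_Z(\theta_b(u)>y)$. With $\sup\emptyset=0$, put
$$
\mathcal X_b(\alpha)=\sup\{u\ge1:\mathsf N_b(u)<(1-\alpha)u\},\qquad \mathcal L_b(h)=\sup\Big\{j\ge1:\Big|\sum_{i\le j}\xi_{b,i}\Big|>hj\Big\}.
$$
Poisson Chernoff bounds give $\mathbb E\mathcal X_b(\alpha)\le C_\alpha$, and Lemma 11(b) gives $\mathbb E\mathcal L_b(h)\le C/(\sigma h^2)$. Set $\alpha=\eta/12$.

(a) Let $k=(1-\alpha)^{-3}\nu(d)+\mathcal X_b(\alpha)+2\mathcal L_b(\alpha d)$. For $u>k$, we have $\mathsf N_b(u)\ge(1-\alpha)u$ and $|\mathsf S_b(u)|\le\alpha d\,\mathsf N_b(u)$. Hence
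$$\overline F_b(u,y)\le e^{-(1-\alpha)^3d^2u/2}\le 1/(Td^2).$$
The times with $\tau_b\le k$ contribute at most $k$ to $B_b(y)$, so $B_b(y)\le k+2d^{-2}$. The expectation in (a) is thus at most $\eta\nu(d)/2+C_\eta+C_\eta d^{-2}$. The last term is at most $\eta\nu(d)/2$ when $A_\eta$ is large.

(b) Arm $b$ wins if its index alone exceeds $y$. Hence $\mathbb P_Z(M_t\le y)\le(1/\overline F_b(\tau_b,y)-1)\,\dot\tau_b$, a form of the odds inequality of Agrawal and Goyal (2017). Integration gives
$$
V(y,t)\le\int_1^{\tau_b(t)}\Big(\frac1{\overline F_b(u,y)}-1\Big)du. \tag{22}
$$
Let $k=(1-3\alpha)\nu(d)$. We may assume $k\ge1$, since otherwise $\nu(d)\le2$. By Lemma 10(b), for some $\Lambda=\Lambda_\eta\ge1$,
$$
1/\overline F_b(u,y)\le C_\eta\exp\big\{(1+\alpha)d^2\mathsf N_b(u)/2+\Lambda\rho_b(u)^2\big\}.
$$
Apply Lemma 7 with parameters $\Lambda$ and $\alpha$, and note that $(1+\alpha)^2(1-3\alpha)\le1-\alpha$. Outside an event of probability $C_\eta(1/\sigma+1/k)$,
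$$
\int_1^k\frac{du}{\overline F_b(u,y)}\le C_\eta k\,(Td^2)^{1-\alpha}\le C_\eta T\,\frac{\log(Td^2)}{(Td^2)^\alpha}<\eta T,
$$
provided that $A_\eta$ is large. Then (22) forces $\tau_b(t_y)>k$ whenever $t_y<\infty$. The expectation in (b) is therefore at most $3\alpha\nu(d)+C_\eta\nu(d)(1/\sigma+1/k)$. This is at most $\eta\nu(d)+C_\eta$ for large $A_\eta$.

(c) Outside an event of probability $C(1/\sigma+1/k)$, arm 1 is $k$-regular, $\mathcal X_1(1/2)\le k$ and $\mathcal L_1(w/2)\le k/2$. For $u\le k$, use $1/\overline F_1(u,-w)\le Ce^{\rho_1(u)^2}$. For $u>k$, we have $\overline F_1(u,-w)\ge\Phi(w\sqrt{u/8})$, so the integrand in (22) is at most $e^{-w^2u/16}$. Thus $V(-w,\infty)\le C(k+w^{-2})\le Ck$. ∎

### B.4 Proof of Theorem 1(b)

Fix $\eta\in(0,1/16]$. We construct a deterministic vector $v$ such that, for all large $T$ and in both environments,
$$
\mathbb E\|\tau(T)-v\|_1\le C\sqrt\eta\,T. \tag{23}
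$$
The noiseless case gives $\|n(T)-v\|_1\le C\sqrt\eta\,T$. Together with (12), this proves the theorem on letting $\eta\downarrow0$.

Put $w_0=\sqrt{A_\eta/T}$ and $W(y)=\sum_b\nu(y+\Delta_b)$ for $y\ge w_0$. This function is continuous and decreases to zero. Take $T$ so large that $\sigma\ge A_\eta$ and $(1+C_\eta)K\le\eta T$.

Suppose that $W(y)\le(1-\sqrt\eta)T$. By (21),
$$V(y,T)\ge\sqrt\eta\,T-K-\sum_b\big(B_b(y)-\nu(y+\Delta_b)\big)_+ .$$
The last sum has mean at most $2\eta T$ by Lemma 9(a). Markov's inequality gives
$$
\mathbb P(t_y>T)\le C\sqrt\eta. \tag{24}
$$

**Case 1: $W(w_0)\ge(1-\sqrt\eta)T$.** Choose $y\ge w_0$ with $W(y)=(1-\sqrt\eta)T$, and set $v_b=\nu(y+\Delta_b)$. Since the clocks sum to $T$,
$$
\|\tau(T)-v\|_1=\sqrt\eta\,T+2\sum_b(v_b-\tau_b(T))_+ .
$$
Lemma 9(b) and (24) give (23).

**Case 2: $W(w_0)<(1-\sqrt\eta)T$.** We first find a scale that separates the leading arms from the rest. Put $w_i=w_0\eta^{-i}$ and $L_i=|\{b:\Delta_b<w_{i+1}\}|\ge1$. We have
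$$\nu(w_{i+1})\le\eta^2\big(1+2\log(1/\eta)\big)\nu(w_i)\le\nu(w_i)/2 .$$
If $\Delta_b<w_{i+1}$, then $w_0+\Delta_b\le2w_i/\eta$, so $\nu(w_i)\le4\eta^{-2}\nu(w_0+\Delta_b)$. Consequently,
$$
\sum_{i\ge0}L_i\,\nu(w_i)=\sum_b\ \sum_{i:\,w_{i+1}>\Delta_b}\nu(w_i)\le8\eta^{-2}W(w_0)\le8\eta^{-2}T.
$$
Some $i\le8\eta^{-3}$ therefore has $L_i\nu(w_i)\le\eta T$. Fix such an $i$, and write $w=w_i$ and $L=L_i$. The ratio $\nu(w)/T$ is bounded below in terms of $\eta$ alone. Hence $L$ is bounded in terms of $\eta$ alone, and $\varepsilon_L\to0$.

Define
$$
v_b=\nu(\Delta_b+w)\quad(b>L),\qquad R=\sum_{b>L}v_b<T,\qquad(v_b)_{b\le L}=\Psi^L_{T-R}(1,\dots,1).
$$
For $b>L$ we have $\Delta_b\ge w/\eta$, and so $\nu(\Delta_b-w)\le(1+C\eta)v_b$. Let $s=t_w$, and collect the errors in
$$
\begin{aligned}
\Xi={}&\eta T+\min\{V(-w,\infty),T\}+\sum_b\big(B_b(w)-\nu(\Delta_b+w)\big)_+\\
&+\sum_{b>L}\big(B_b(-w)-\nu(\Delta_b-w)\big)_++\mathbf 1\{s<\infty\}\sum_{b>L}(v_b-\tau_b(s))_+ .
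\end{aligned}
$$
Lemma 9, with $k=\eta T$ in part (c), gives $\mathbb E\,\Xi\le C\eta T$.

Work on $\{s\le T\}$. Apply (21) at level $w$ to the first $L$ arms, and at level $-w$ to the others. This gives
$$
\sum_{b\le L}\tau_b(s)\le C\Xi,\qquad\sum_{b>L}\tau_b(T)\le R+C\Xi.
$$
The clocks increase, and $\sum_{b>L}(v_b-\tau_b(s))_+\le\Xi$. Hence
$$\sum_{b>L}|\tau_b(t)-v_b|\le C\Xi\qquad\text{for all }t\in[s,T].$$
Since $s=\sum_b\tau_b(s)$, it follows that $|s-R|\le C\Xi$.

Now apply Proposition 8 at time $s$. Use Theorem 5 to replace $\tau^L(s)$ by $(1,\dots,1)$. The flow has unit speed in $\ell_1$, so we may also replace $T-s$ by $T-R$. Each replacement costs at most $C\Xi$, and therefore
$$
\|\tau(T)-v\|_1\le C(\mathcal D_L+\Xi)\quad\text{on }\{s\le T\}.
$$
On the complement, the left side is at most $3T$. The bound $\mathbb E\mathcal D_L=o(T)$ and (24) give (23). ∎

## C Proofs of Theorems 2–4

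### C.1 Proof of Theorem 2

Let $\mathcal J$ be a set of $J$ arms with $\sum_{b\in\mathcal J}n_b(T)\ge c_*T$, where $c_*>0$ is fixed. Take $\eta\le c_*/16$. We first note that, in both environments,
$$
Tw^2\to\infty,\quad J\nu(w)=o(T)\qquad\Longrightarrow\qquad\mathbb P\big(t_w\le(1-\eta)T\big)\to1. \tag{25}
$$
Indeed, Lemma 9(a) gives $\mathbb E\sum_{b\in\mathcal J}(1+B_b(w))=o(T)$. By Theorem 1(b), (12) and (21), we then have $V(w,T)\ge c_*T/2\ge2\eta T$ with probability tending to one. Finally, $V(w,\cdot)$ is 1-Lipschitz.

**Part (b).** In normalized units, the hypothesis implies
$$
T\Delta_a^2\to\infty\qquad\text{and}\qquad J\nu(\Delta_a)=o(T). \tag{26}
$$
We use it only in this form. The normalized gaps tend to zero, so $\nu_a:=\nu(\Delta_a)\to\infty$. Put $w=\eta\Delta_a$. Then (25) applies, $\nu(\Delta_a\pm w)=(1+O(\eta))\nu_a$, and $w^{-2}=o(\nu_a)$.

For $t\in[(1-\eta)T,2T]$, a lower bound on $\tau_a(t)$ follows from (25) and Lemma 9(b). For an upper bound, (21) gives
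$$\tau_a(t)\le1+V(-w,\infty)+B_a(-w).$$
Apply Lemma 9(a), and Lemma 9(c) with $k=w^{-2}\to\infty$. By Markov's inequality, with probability at least $1-C\sqrt\eta-o(1)$,
$$
\sup_{(1-\eta)T\le t\le2T}|\tau_a(t)/\nu_a-1|\le C\sqrt\eta .
$$
Round $T$ occurs at a time $T'$ with $T'/T\to1$ in probability, and $N_{a,T}=\mathsf N_a(\tau_a(T'))$. The strong law for $\Pi_a$, followed by $\eta\downarrow0$, gives $N_{a,T}/\nu_a\to1$ in probability. The noiseless environment gives $n_a(T)/\nu_a\to1$. In the original units, $\nu_a$ is the stated centering.

**Part (a).** By Theorem 1, either hypothesis gives $\mathbb E\|N_T-n(T)\|_1=o(T/J)$. Write $n_a=n_a(T)$. By passing to subsequences, it suffices to treat two cases.

If $Jn_a/T$ is bounded away from zero, then $n_a\to\infty$ and $\mathbb E|N_{a,T}/n_a-1|\to0$.

If $Jn_a/T\to0$, define $d$ by $\nu(d)=\sqrt{n_aT/J}$. Then $J\nu(d)=o(T)$, $Td^2\to\infty$ and $\nu(d)/n_a\to\infty$. Suppose that $\Delta_a\le d$ along a subsequence. In the noiseless environment, (25) and Lemma 9(b) at level $d$ would give
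$$n_a\ge(1-\eta)\nu(2d)-C_\eta\ge\nu(d)/8-C_\eta,$$
which is impossible because $n_a\ge1$. Thus $\Delta_a>d$ eventually. Then (26) holds, and the proof of part (b) applies.

**Part (c).** Part (b) with $J=K$ applies to every sequence of suboptimal arms. Hence these arms are stable, and their fluid counts sum to $o(T)$. By symmetry and uniqueness of the flow, the optimal arms have equal fluid counts, which must be $(1+o(1))T/m$.

It remains to show that $\mathbb E|N_{a,T}-n_a(T)|=o(T/m)$ for optimal $a$. If $m$ is bounded, this follows directly from Theorem 1(b). If the optimal arms share a noise law, their counts are exchangeable. The expectation is then at most $\mathbb E\|N_T-n(T)\|_1/m=o(T/m)$. ∎

### C.2 Proof of Theorem 3

(a) We follow the argument of Anscombe (1952). Let $k=\lceil N^\star_{a,T}\rceil$, $S_j=\sum_{i\le j}\xi_{a,i}$ and $s_a^2=\mathbb E\xi_{a,1}^2$. The Lindeberg theorem gives $S_k/(s_a\sqrt k)\Rightarrow\mathcal N(0,1)$. For fixed $h>0$ and $\eta\in(0,1)$, Kolmogorov's inequality gives
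$$
\mathbb P\Big(\max_{|j-k|\le\eta k}|S_j-S_k|>h\sqrt k\Big)\le2\eta/h^2.
$$
By stability, $S_{N_{a,T}}-S_k=o_{\mathbb P}(\sqrt k)$.

Uniform integrability gives the weak law for $\sum_{i\le j}\xi_{a,i}^2$ at $j=\lfloor(1\pm\eta)k\rfloor$. This sum is monotone in $j$, so the weak law also holds at $j=N_{a,T}$. Hence $\widehat s_{a,T}/s_a\to1$ in probability. Slutsky's theorem and the continuity of $\Phi$ give $\delta_{a,T}\to0$.

(b) Put $h=(\mathbb E\|N_T-n(T)\|_1+K)/T$, which tends to zero by Theorem 1(b). Discard the arms with $n_a(T)<h^{-1/2}$ or $\mathbb E|N_{a,T}-n_a(T)|>\sqrt h\,n_a(T)$. Their fluid counts sum to at most $2\sqrt h\,T$. Every sequence of remaining arms is stable, so part (a) applies uniformly to them. ∎

### C.3 Proof of Theorem 4

(a) We use the original units. Take Gaussian noise with variance $s^2$, where $s\in(0,1)$ is a small universal constant. Consider the means $(0,-\Delta,-B,\dots,-B)$, where $\Delta$ runs through an equally spaced grid from $0$ to $\Delta_*=10\sqrt{\sigma/T}$ with $G=\lceil10\sqrt\sigma/s\rceil$ steps. Choose $B$ so large that, on each of these instances, arms $3,\dots,K$ are pulled after initialization with probability at most $0.01$. Outside that event, the process agrees with two-armed TS at horizon $T-K+2$.

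At $\Delta=0$, symmetry gives $\mathbb EN_{2,T}\ge0.4T$.

At $\Delta=\Delta_*$, the two-armed fluid path has $n_2\le n_1$. By (2), $\dot n_2\le\overline\Phi(\sqrt5)<0.02$ once $n_2\ge T/10$. Hence $n_2\le T/5$ up to time $T$. Dividing the rewards by $s$ gives unit noise variance and inflation $\sigma/s^2$, with the same fluid path. Theorem 1(a) therefore gives $\mathbb EN_{2,T}\le0.3T$ when $s$ is small and $T\ge CK$.

Let $\mathcal E$ be the largest value of $\mathbb E|N_{2,T}-v_2|$ over the grid. For neighboring instances, the laws of the history have Kullback–Leibler divergence at most $T(\Delta_*/G)^2/(2s^2)\le1/2$. By Pinsker's inequality, their common part has mass at least $1/2$. Integrating the triangle inequality over this common part shows that the two values of $v_2$ differ by at most $4\mathcal E$. Summing along the grid gives $0.1T\le(4G+2)\mathcal E$, so $\mathcal E\ge cT/\sqrt\sigma$.

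(b) By symmetry, each $N_{a,T}$ has the half-integer mean $T/K$. Since $N_{a,T}$ is integer-valued, $z\mapsto\mathbb E|N_{a,T}-z|$ is minimized at an integer. There it is at least $1/2$ by Jensen's inequality. Sum over $a$. ∎

## D Technical Lemmas

**Lemma 10 (Gaussian tails).**

(a) Let $r\in(0,1]$ and $\ell=\log(e/r)$. For all $z\in\mathbb R$,
$$\phi(z)\le C\sqrt\ell\,(\overline\Phi(z)+r),\qquad|z|\phi(z)\le C\ell\,(\overline\Phi(z)+r).$$

(b) For $\eta\in(0,1]$ and $z\ge0$, we have $c_\eta e^{-(1+\eta)z^2/2}\le\overline\Phi(z)\le\frac12e^{-z^2/2}$.

*Proof.* Mills' bound gives $\phi(z)\le C(1+z)\overline\Phi(z)$ for $z\ge0$. This proves (a) for $0\le z\le\sqrt{2\ell}$, and also the lower bound in (b). For $z<0$, use $\overline\Phi(z)\ge1/2$. For $z>\sqrt{2\ell}$, use $\phi(z)\le e^{-\ell}\le r$ and $z\phi(z)\le\sqrt{2\ell}\,r$. The upper bound in (b) follows by integrating $\phi(z+y)\le e^{-z^2/2}\phi(y)$ over $y\ge0$. ∎

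The next lemma is of a classical type; part (b) is a quantitative relative of the Hsu–Robbins theorem.

**Lemma 11 (random walks with finite variance).** Let $S_j$ be the partial sums of i.i.d. copies of a centered variable $\xi$ with variance at most $v$.

(a) For $k\ge1$ and $\lambda>0$,
$$\mathbb P\big(S_j^2>\lambda j\log(ek/j)\text{ for some }1\le j\le k\big)\le Cv/\lambda.$$

(b) For $h>0$, we have $\mathbb E\sup\{j\ge1:|S_j|>hj\}\le Cv/h^2$, where $\sup\emptyset=0$.

*Proof.* We use the following form of the inequality of Hoffmann-Jørgensen (1974):
$$
\mathbb P\Big(\max_{j\le n}|S_j|>3s\Big)\le n\,\mathbb P(|\xi|>s)+(nv/s^2)^2. \tag{27}
$$
To verify it, suppose that no increment exceeds $s$ in absolute value. The walk must first leave $[-s,s]$, landing in $[-2s,2s]$, and must then move by more than $s$ again. The strong Markov property and Kolmogorov's inequality bound the probability of these two moves by $(nv/s^2)^2$.

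(a) Put $n_i=ke^{1-i}$ for $i\ge1$. A violation at some $j\in(n_i/e,n_i]$ implies $\max_{j\le n_i}S_j^2>\lambda in_i/e$. By (27), the probability of a violation is at most
$$
\sum_in_i\,\mathbb P\big(\xi^2>\lambda n_i/(9e)\big)+\sum_i\Big(\frac{9ev}{\lambda i}\Big)^2\le C\frac v\lambda+C\frac{v^2}{\lambda^2}.
$$
Here we used $\sum_in_i\mathbf 1\{n_i<z\}\le2z$. This proves (a), which is trivial when $v>\lambda$.

(b) The supremum is at most $\sum_{i\ge0}2^i\,\mathbf 1\{\max_{j\le2^i}|S_j|>h2^{i-1}\}$. By (27), its expectation is at most
$$
\sum_{i\ge0}4^i\,\mathbb P(|\xi|>h2^i/6)+\sum_{i\ge0}2^i\min\Big\{1,\Big(\frac{36v}{h^22^i}\Big)^2\Big\}\le\frac{Cv}{h^2}.\qquad∎
$$
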